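# Identifying an arbitrary multifractional function from three sample paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multifractional Brownian motion with a time-dependent amplitude, without any regularity assumption. The multifractional function $\alpha$ is any function with values in a given compact subinterval of $(0,1)$, and the amplitude is any positive function. Three independent paths are observed at $N$ equally spaced instants. We estimate $\alpha(t)$ and the logarithm of the amplitude with error $N^{-\alpha(t)/(2\alpha(t)+1)}$, up to a power of $\log N$, at all sampling instants except a proportion that tends to zero in probability. Two paths suffice when the amplitude is known. For $\alpha$, the exponent cannot be improved with any fixed number of paths.

Key words: Gaussian processes, identification, multifractional function, minimax rate.

AMS classification: 60G15, 60G22, 62G05, 62M09.

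# 1 Introduction

Multifractional Brownian motion (Peltier and Lévy Véhel (1995), Benassi, Jaffard and Roux (1997)) is obtained by letting the index of a fractional Brownian motion be a function $\alpha(t)$. Benassi, Cohen and Istas (1998) allowed an unknown amplitude as well, and identified $\alpha$ from one path by localizing the quadratic variations of Istas and Lang (1997). They assume that both functions are $C^1$, and their best rate is $N^{-1/3}\log N$. We ask how accurately the two functions can be recovered from a fixed number of paths when nothing is assumed about their dependence on time.

Later work on this model keeps a smoothness assumption: see Coeurjolly (2005) and Bardet and Surgailis (2013). Shen and Hsing (2020) obtained the minimax rate $(N\log^2N)^{-\beta/(2\beta+1)}$ for smooth $\alpha$ of regularity $\beta$ and constant amplitude. These results need $\beta$ to exceed the value to be estimated. Otherwise the increments are dominated by those of $\alpha$ (Herbin (2006), Balança (2015)).

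Irregular functions have been treated by changing the process, as in Benassi *et al.* (2000) and Ayache and Lévy Véhel (2004). For one such modification, Mies and Wilkens (2025) reach the rate $N^{-\beta/(2\beta+1)}$ for every $\beta>0$, and they ask whether the difficulty of the classical model is intrinsic. Methods based on replicated curves, such as Golovkine *et al.* (2022), let the number of curves tend to infinity.

We show that with three paths the classical model needs no smoothness. There are $2N$ unrelated parameters and $3N$ observations, and yet most values $\alpha(t)$ are estimated, up to logarithms, at the usual rate for a function of Hölder exponent $\alpha(t)$.

The reason is geometric. The ratios of the three paths do not involve the amplitude. They give a point on a random analytic plane curve, and $\alpha(t)$ only selects the position of this point along the curve. The curve itself moves independently of $\alpha$, and the roughness of its normal motion at a given position reveals the corresponding index. During a time $w$ the curve moves by about $w^{\alpha}$ and is observed $Nw$ times. Balancing $w^{\alpha}$ with $(Nw)^{-1/2}$ gives the rate.

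Two ingredients are borrowed. Minimizing residuals over the normal direction is the principle of orthogonal regression (Fuller (1987)). Adding noise before selecting observations, and then conditioning on the noisy data, comes from selective inference (Tian and Taylor (2018)).

We take the remainder $R(t,\lambda)$ of Benassi, Cohen and Istas to be zero. We do not study whether fewer paths would do. Our power of $\log N$ is large, and the estimator is not designed for computation.

Section 2 introduces the model and studies the moving curve. Section 3 contains the estimator, its rate and the lower bound.

# 2 Multifractional processes without smoothness and local geometry

Fix $\mathcal H=[\alpha_-,\alpha_+]$ with $0<\alpha_-<\alpha_+<1$. Let $W$ be the Fourier transform of a real white noise, normalized by $\mathbb E|\int f\,dW|^2=\int|f|^2$, and put

$$B(t,H)=\int_{\mathbb R}\frac{e^{it\lambda}-1}{|\lambda|^{H+1/2}}\,W(d\lambda).$$

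**Definition 1** *For arbitrary functions $\alpha:[0,1]\to\mathcal H$ and $a:[0,1]\to(0,\infty)$, the process with multifractional function $\alpha$ and amplitude $a$ is $X(t)=a(t)B(t,\alpha(t))$.*

We write $t_p=p/N$, $\alpha_p=\alpha(t_p)$, $a_p=a(t_p)$ and $L=\lceil\log N\rceil$. Throughout, $N$ is large and all estimates are uniform in $(\alpha,a)$.

The smoothness of $B$ in $H$ is well known (Ayache and Taqqu (2005)). By the theorems of Kolmogorov and Morera, $B$ has a continuous version which is holomorphic in $H$ on $0<\operatorname{Re}H<1$. Fix a compact neighborhood $\mathcal H'$ of $\mathcal H$ in this strip. For $\Lambda\ge1$ let

$$U_\Lambda(t,H)=\int_{|\lambda|>\Lambda}\frac{e^{it\lambda}}{|\lambda|^{H+1/2}}\,W(d\lambda),\qquad B_\Lambda=B-U_\Lambda .$$

The field $B_\Lambda$ is entire in $t$. For real arguments, with $H,H'\in\mathcal H$, integration by parts gives

$$|\mathbb E\,U_\Lambda(t,H)U_\Lambda(t',H')|\le \frac{C\Lambda^{-H-H'}}{1+\Lambda|t-t'|}.\tag{1}$$

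**Lemma 1** *With probability tending to one, for all $H\in\mathcal H'$, $0\le p,q\le N$, $\Lambda\in\{N/i:1\le i\le N\}$ and complex $t$ with $|t-t_p|\le1/\Lambda$,*

$$|B(t_p,H)-B(t_q,H)|\le L|t_p-t_q|^{\operatorname{Re}H},\qquad |B_\Lambda(t,H)-B(t_p,H)|\le L\Lambda^{-\operatorname{Re}H}.$$

*In particular $|U_\Lambda(t_p,H)|\le L\Lambda^{-\operatorname{Re}H}$.*

*Proof of Lemma 1*

Cover $\mathcal H'$ by $O(L^2)$ discs of radius $1/L$. Each difference is a centered Gaussian holomorphic function $f$ on a disc or a polydisc. On the doubled domain its standard deviation is at most $C\sigma$, where $L\sigma$ is the minimum of the right-hand side. The mean value inequality gives $\mathbb E\sup|f|^L\le(C\sigma\sqrt L)^L$. Hence $\mathbb P(\sup|f|>L\sigma)\le(C/\sqrt L)^L$, and a union bound concludes. $\square$

**Lemma 2** *Let $H_1,\dots,H_N\in(0,1)$, and let at most $k$ of the reals $c_1,\dots,c_N$ be nonzero. Then, for an absolute constant $c>0$,*

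$$\operatorname{var}\sum_pc_pB(t_p,H_p)\ge ck^{-3}\sum_pc_p^2N^{-2H_p}.$$

*The same holds for $U_\Lambda$ if $\Lambda\le N$.*

*Proof of Lemma 2*

Keep only the frequencies in $[\lambda_0,\lambda_0+2\pi N]$, where $\lambda_0=8\pi kN$. On this interval $1$ and the $e^{it_p\lambda}$ are orthonormal for normalized Lebesgue measure, and $|(\lambda/\lambda_0)^{-H_p}-1|\le1/(4k)$. Put $c'_p=c_p\lambda_0^{-H_p}$. The norm of $\sum c_p\lambda^{-H_p}(e^{it_p\lambda}-1)$, with or without the $-1$, is at least $|c'|-2\sqrt k|c'|/(4k)\ge|c'|/2$. The variance is therefore at least $|c'|^2/(16k+4)$. $\square$

Now take three independent copies $X^i(t)=a(t)B^i(t,\alpha(t))$. Bold letters denote vectors such as $\mathbf B=(B^1,B^2,B^3)$, and $\Omega_N$ is the event of Lemma 1 for the three copies. Put

$$\Pi(v)=(v_1/v_3,\,v_2/v_3),\qquad Z(t,H)=(x(t,H),y(t,H))=\Pi\mathbf B(t,H).$$

The points $Z_p=(x_p,y_p)=Z(t_p,\alpha_p)=\Pi\mathbf X(t_p)$ are observed.

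**Definition 2** *Let $\kappa>0$. The pair $(t,H_*)$ is $\kappa$-regular if $t\ge\kappa$, $|\mathbf B(t,\cdot)|\le1/\kappa$ on $\mathcal H'$, $|B^3(t,H_*)|\ge\kappa$, $|\partial_Hx(t,H_*)|\ge\kappa$, and*

$$|\mathbf B(t,H)\wedge\mathbf B(t,H_*)|\ge\kappa|H-H_*|\qquad(H\in\mathcal H).\tag{2}$$

*The index $p$ is regular if $(t_p,\alpha_p)$ is $\kappa$-regular.*

**Lemma 3** *For each $\varepsilon>0$ there is $\kappa>0$ such that every $(t,H_*)\in[\varepsilon,1]\times\mathcal H$ is $\kappa$-regular with probability at least $1-\varepsilon$.*

*Proof of Lemma 3*

Fix $(t,H_*)$. The Gaussian pair $(B,\partial_HB)(t,H_*)$ is nondegenerate, so $B^3$ and $\partial_Hx$ are almost surely nonzero there. In particular $\partial_H\mathbf B\wedge\mathbf B\ne0$.

Condition on $\mathbf B(t,H_*)$ and project $\mathbf B(t,H)$ on the orthogonal plane. This gives a $C^1$ Gaussian plane curve whose marginal densities are locally bounded for $H\ne H_*$. By Bulinskaya's lemma (see Azaïs and Wschebor (2009)), it almost surely avoids the origin for $H\neq H_*$. So (2) holds for some random $\kappa>0$.

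The quantities in Definition 2, including the best constant in (2), are almost surely continuous at $(t,H_*)$. Hence a deterministic $\kappa$ works on a deterministic neighborhood with probability at least $1-\varepsilon$. Compactness concludes. $\square$

From now on $\kappa$ is fixed, and the constants $c,C$ may depend on it.

**Proposition 1** *Let $p$ be regular. There are functions $h_p,F_p,b_p$, holomorphic and bounded by $C$ on $|x-x_p|\le c$ and real on the real axis, such that $h_p(x_p)=\alpha_p$ and*

$$Z(t_p,h_p(x))=(x,F_p(x)),\qquad B^3(t_p,h_p(x))=\pm e^{-b_p(x)}.$$

*Suppose that $\Omega_N$ holds, that $|t_q-t_p|\le N^{-1/4}$, and that either $|Z_q-Z_p|\le2/L$ or $|\alpha_q-\alpha_p|\le1/L$. Then $|\mathbf B(t_q,\alpha_q)-\mathbf B(t_p,\alpha_p)|\le C/L$, and*

$$Z_q-Z(t_p,\alpha_q),\quad \alpha_q-h_p(x_q),\quad y_q-F_p(x_q),\quad \log|B^3(t_q,\alpha_q)|+b_p(x_q)\tag{3}$$

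*are all $O(L|t_q-t_p|^{\alpha_p})$.*

*Proof of Proposition 1*

The first claim follows from Cauchy's estimates and the inverse function theorem. By Lemma 1,

$$\mathbf B(t_q,\alpha_q)=\mathbf B(t_p,\alpha_q)+O(L|t_q-t_p|^{\alpha_q}).$$

If $|Z_q-Z_p|\le2/L$, then $\mathbf B(t_q,\alpha_q)\wedge\mathbf B(t_p,\alpha_p)=O(1/L)$, and (2) gives $|\alpha_q-\alpha_p|\le C/L$. In both cases, then, the error above is $O(L|t_q-t_p|^{\alpha_p})$ and $B^3$ stays away from zero. The quantities (3) are Lipschitz functions of $\mathbf B(t_q,\alpha_q)$ which vanish when it is replaced by $\mathbf B(t_p,\alpha_q)$. $\square$

# 3 Identification result

We define the estimator and then state the two theorems. Choices are made by fixed measurable rules, and the estimator takes a default value whenever a step cannot be carried out.

Fix an integer $A>\max(4/\alpha_-,\,40/(1-\alpha_+))$ and put

$$\bar\alpha=\frac{1+\alpha_+}2,\quad d=3L,\quad k=(d+1)^2+1,\quad \ell=L^A,\quad \theta=L^{-7}\ell^{-\bar\alpha}.$$

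Let $\mathcal P(\xi)$ be the set of polynomials $\sum_{i=0}^d\beta_i(L(x-\xi))^i$ with $\beta_i\in N^{-4}\mathbb Z\cap[-L,L]$. It has $e^{O(L^2)}$ elements. On $|x-\xi|\le1/(4L)$ they satisfy $|P|\le2L$, $|P'|\le2L^2$ and $|P''|\le5L^3$. If $|\xi-x_p|\le1/L$, each function of Proposition 1 is within $N^{-3}$, on that interval, of its *rounded Taylor polynomial* in $\mathcal P(\xi)$.

*Pilot.* Take the first $d+2$ indices $q$ such that

$$|q-p|\le L^5,\qquad |x_q-x_p|\le L^{-2},\qquad |y_q-y_p|\le L^{-1}.\tag{4}$$

Choose a unit vector $(c_q)$, as a function of these $x_q$, with $\sum c_qx_q^i=0$ for $0\le i\le d$. Put $Y_p=\sum c_qy_q$. Let $\hat\gamma_p$ be the point of $\Gamma=\mathcal H\cap L^{-1}\mathbb Z$ nearest to $-\log|Y_p|/\log N$.

*Localized variations.* For $\gamma\in\Gamma$ put

$$s=N^{-\gamma},\qquad \delta=N^{-\gamma/(2\gamma+1)},\qquad n=\lceil\delta^{-2}\rceil,\qquad g=\lceil4kn/\ell\rceil .$$

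Note that $s=\delta^{1+2\gamma}$ and $(n/N)^\gamma\le2\delta$. Cut $\{1,\dots,N\}$ into *windows* of $n$ consecutive indices, discarding the remainder. A *probe* $T=(I,\xi,\omega,P,m)$ consists of a window $I$ and

$$\xi\in N^{-1}\mathbb Z\cap[-L,L],\quad \omega\in N^{-1}\mathbb Z\cap[L^{10}\delta,\theta],\quad P\in\mathcal P(\xi),\quad m\in\{1,\ell^4\}.$$

The graph of $P$ is a guess for the curve, $\omega$ is a width and $m$ is a time step. Put

$$\Lambda=\frac N{4\ell m},\qquad z_T=(\xi,P(\xi)),\qquad \nu(x,y)=(-P'(x),\,1,\,xP'(x)-y).$$

Let $\mathbf e$ be the orthogonal projection of $(1,0,-\xi)$ on $\nu(z_T)^\perp$. The tangential coordinate of the probe is

$$u(x,y)=\mathbf e\cdot(x,y,1)=x-\xi+\chi\big(y-P(\xi)-P'(\xi)(x-\xi)\big),\tag{5}$$

where $\chi$ is a constant with $|\chi|\le1+|\xi|$. With auxiliary independent standard normal variables $\zeta_q$, set

$$\tau=s(1+\omega\delta^{-1/2}),\quad \tilde u_q=u(Z_q)+\tau\zeta_q,\quad S_T=\{q\in I:|Z_q-z_T|\le1/L,\ |\tilde u_q|\le2\omega\}.$$

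The probe is *valid* if $\#S_T\ge g$ and $|Z_q-z_T|\le L\omega$ for all $q\in S_T$.

Cut $\mathbb Z$ into blocks of length $\ell m$, and each block into $m$ progressions of step $m$. In each progression containing at least $k$ elements of $S_T$, the first $k$ form a *cluster* $\mathcal C$. At most $2n/\ell$ progressions meet $I$, so $\#S_T\ge g$ implies that there are $J\ge n/\ell^2$ clusters. In each cluster choose a unit vector $(c_q)$, as a function of the $(t_q,\tilde u_q)$, such that

$$\sum_{q\in\mathcal C}c_q\,t_q^i\,\tilde u_q^{\,j}=0\qquad(0\le i,j\le d).\tag{6}$$

The generalized quadratic variation of the probe, and its value predicted by two functions $h,b$, are

$$V_T=\sum_{\mathcal C}\Big(\sum_{q\in\mathcal C}c_q\,(y_q-P(x_q))\Big)^2,$$

$$v_T(h,b)=\sum_{\mathcal C}\int_{|\lambda|>\Lambda}\Big|\sum_{q\in\mathcal C}c_q\,\nu(Z_q)\,e^{b(x_q)}|\lambda|^{-h(x_q)}e^{it_q\lambda}\Big|^2\frac{d\lambda}{|\lambda|}.$$

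*The estimator.* Tile $[-L,L)^2$ by squares $Q$ of side $L^{-2}$. The *cell* $(\gamma,I,Q)$ consists of the $q\in I$ with $Z_q\in Q$. Sort them by $x_q$ and cut them into consecutive *groups* $G$ of size $g$, discarding the remainder. Put

$$w_G=\max_Gx_q-\min_Gx_q,\qquad \xi_G=\lfloor N\min_Gx_q\rfloor/N,\qquad \omega_G=\lceil N(w_G+L^{10}\delta)\rceil/N .$$

Retain $G$ if $\omega_G\le\theta$. Let $\mathcal T(G,m)$ be the set of valid probes $T=(I,\xi_G,\omega_G,P,m)$ with $G\subset S_T$. Define

$$\mathcal K(h,b)=\max_{G\text{ retained}}\ \max_m\ \Big|\min_{T\in\mathcal T(G,m)}\log\frac{V_T}{v_T(h,b)}\Big| .$$

Let $\xi_Q$ be the abscissa of the center of $Q$. A pair $h,b\in\mathcal P(\xi_Q)$ is *admissible* if $\alpha_-/2\le h\le\bar\alpha$ on $|x-\xi_Q|\le1/(4L)$. Let $(\hat h,\hat b)$ minimize $\mathcal K$ over admissible pairs. Using the cell of $p$ with $\gamma=\hat\gamma_p$, set

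$$\hat\alpha_p=\hat h(x_p),\qquad \hat a_p=|X^3(t_p)|\,e^{\hat b(x_p)}.$$

**Theorem 1** *Three independent copies of the process of Definition 1 are observed at $t_1,\dots,t_N$. There is $D=D(\alpha_-,\alpha_+)$ such that, as $N\to\infty$,*

$$\sup_{\alpha,a}\ \frac1N\sum_{p=1}^N\mathbb P\Big(|\hat\alpha_p-\alpha_p|+\Big|\log\frac{\hat a_p}{a_p}\Big|>L^DN^{-\alpha_p/(2\alpha_p+1)}\Big)\to0,$$

*where the supremum is over all functions $\alpha:[0,1]\to\mathcal H$ and $a:[0,1]\to(0,\infty)$. If $a$ is known, the same bound for $\alpha$ is attained with two copies.*

**Theorem 2** *Fix $H\in[\alpha_-,\alpha_+)$ and any number of independent copies, and let $a\equiv1$. Put $\varepsilon_N=L^{-2}N^{-H/(2H+1)}$. Let $\mathcal A_N$ be the set of $C^\infty$ functions with $H\le\alpha\le H+\varepsilon_N$ and $|\alpha(t)-\alpha(t')|\le|t-t'|^H$. Every sequence of estimators based on the observations at $t_1,\dots,t_N$ satisfies*

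$$\liminf_{N\to\infty}\ \sup_{\alpha\in\mathcal A_N}\ \frac1N\sum_{p=1}^N\mathbb P\big(|\hat\alpha_p-\alpha_p|\ge\varepsilon_N/2\big)\ge\frac14 .$$

**Remark 1** *For this loss and three paths, the minimax exponent over $\mathcal H$-valued functions with $\beta$-Hölder constant at most one is thus $\alpha_-/(2\alpha_-+1)$ for every $\beta\le\alpha_-$. It exceeds the usual $\beta/(2\beta+1)$ when $\beta<\alpha_-$. The randomization by $\zeta$ can be removed by taking conditional medians given the data, which at most doubles the error probability of each estimator.*

We write $f\lesssim f'$, or $f=\tilde O(f')$, if $|f|\le CL^{C'}f'$ with $C'$ depending only on $\alpha_\pm$, and not on $\kappa$. An index $p$ is *good for $\gamma$* if it is regular and $|\alpha_p-\gamma|\le8(\log L)/L$. In that case, for $q$ in the window of $p$, the bound on (3) is $O(L^9\delta)$.

**Lemma 4** *The expected number of regular $p$ which are not good for $\hat\gamma_p$ is $o(N)$.*

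*Proof of Lemma 4*

Cut the indices into blocks of length $L^5$, and $\mathcal H$ into $L^3$ equal intervals. All but $(d+1)L^3\lceil N/L^5\rceil=o(N)$ indices $p$ share their block and their interval with at least $d+1$ others. Let $p$ be one of these, and suppose that $p$ is regular and $\Omega_N$ holds. By Proposition 1, at least $d+2$ indices satisfy (4). Approximating $F_p$ by a polynomial in (3) gives $|Y_p|\le L^7N^{-\alpha_p}$.

By Proposition 1 again, the set (4) is unchanged if its last condition is replaced by $|\alpha_q-\alpha_p|\le1/L$. With this second definition, the indices and weights depend only on $(B^1,B^3)$. Given these fields,

$$Y_p=\sum c_qB^2(t_q,\alpha_q)/B^3(t_q,\alpha_q)$$

is centered Gaussian. By Lemma 2 its variance is at least $cL^{-3}N^{-2\alpha_p}$ whenever the denominators are at most $2/\kappa$ in modulus, as they are in our situation. Hence $|Y_p|\ge L^{-2}N^{-\alpha_p}$ outside an event of probability $O(L^{-1/2})$. The two bounds on $|Y_p|$ give the claim. $\square$

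The next proposition is the main step. Up to a small error, a wrong guess of the curve can only increase the variation.

**Proposition 2** *With probability tending to one, the following holds for every $\gamma$, every valid probe $T$, and every $p\in I$ good for $\gamma$ with $|Z_p-z_T|\le3L^{-2}$. If $h,b$ are within $\delta$ of $h_p,b_p$ at the points $x_q$, $q\in S_T$, then*

$$\log\frac{V_T}{v_T(h,b)}\ge-\tilde O(\delta).$$

*If moreover $P$ is the rounded Taylor polynomial of $F_p$, then $|\log(V_T/v_T(h,b))|\lesssim\delta$.*

*Proof of Proposition 2*

In the pathwise Steps 1 and 4 we work on $\Omega_N\cap\{\max_q|\zeta_q|\le L\}$. Write

$$\mathbf B(t_q,\alpha_q)=\mathbf M_q+\mathbf U_q-\mathbf U^0_q,\qquad \mathbf U_q=\mathbf U_\Lambda(t_q,\alpha_q),\quad \mathbf U_q^0=\mathbf U_\Lambda(0,\alpha_q).$$

The vectors $\mathbf M_q$ involve only the frequencies $|\lambda|\le\Lambda$, so they are independent of $\mathbf U_\Lambda$.

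*Step 1: localization.* Let $H_0$ be the point of $N^{-1}\mathbb Z$ nearest to $h_p(\xi)$, and let

$$E=\{q\in I:|\alpha_q-H_0|\le L^2\omega\}.$$

Validity and Proposition 1 give $S_T\subset E$, and then $|Z_q-z_T|\le CL^2\omega<1/L$ on $E$. Hence

$$S_T=\{q\in E:|\tilde u_q|\le2\omega\}.\tag{7}$$

Moreover $|H_0-\gamma|\le9(\log L)/L$, so $|\mathbf U_q|+|\mathbf U^0_q|\lesssim s$ on $E$. It follows that, for $q\in E$,

$$t_q\ge\kappa/2,\qquad |\mathbf M_q|\le2/\kappa,\qquad |M_q^3|\ge\kappa/2,\qquad |\Pi\mathbf M_q-z_T|\le L^3\omega.\tag{8}$$

There are $e^{O(L^2)}$ possible triples $(\gamma,T,H_0)$. Fix one, so that $E$ is deterministic. Take (7) as the definition of $S_T$, and condition on $(\mathbf M_q)$ satisfying (8). By a union bound, we may discard events of probability $O(e^{-L^3/2})$.

*Step 2: linearization.* Put $\phi(v)=v_2/v_3-P(v_1/v_3)$ and $\psi(v)=u(\Pi v)$. Then

$$\nabla\phi(v)=\nu(\Pi v)/v_3,\qquad \nabla\psi(v)=\big(\mathbf e-(0,0,\psi(v))\big)/v_3 .$$

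Write $\nabla_q=\nabla\phi(\mathbf M_q)$. Since $\mathbf e\perp\nu(z_T)$ and $u(z_T)=0$, (8) gives

$$|\nabla_q|\lesssim1,\qquad |\nabla_q\cdot\nabla\psi(\mathbf M_{q'})|\lesssim\omega\qquad(q,q'\in E).\tag{9}$$

Let $u'_q=\psi(\mathbf M_q)+\nabla\psi(\mathbf M_q)\cdot(\mathbf U_q-\mathbf U_q^0)$. On $\Omega_N$ we have $u(Z_q)-u'_q=\tilde O(s^2)$. So the vector $((u(Z_q)-u_q')/\tau)_{q\in E}$ has norm $\tilde O(s\sqrt n)=\tilde O(\delta^{2\gamma})$, which is at most one.

Given fields in $\Omega_N$, the likelihood ratio of $(\tilde u_q)_{q\in E}$ with respect to $(u'_q+\tau\zeta_q)_{q\in E}$ therefore has second moment at most $e$. By the Cauchy–Schwarz inequality, consider any event contained in $\Omega_N$ and expressed through the fields and $\tilde u$: if it has probability $\pi_0$ in the second model, it has probability at most $\sqrt{e\pi_0}$ in the first. In Step 3 we may thus take $\tilde u_q=u'_q+\tau\zeta_q$, provided we discard only probability $O(e^{-L^3})$.

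*Step 3: conditioning.* Let $\tilde{\mathbf U}^0_q=\mathbf U^0_q+\delta s\,\zeta'_q$, with new independent standard normal vectors $\zeta'_q$. Let $\mathcal G$ be generated by the $\tilde u_q$ and $\tilde{\mathbf U}_q^0$, $q\in E$. The clusters and weights are $\mathcal G$-measurable. Put $\hat{\mathbf U}_q=\mathbb E(\mathbf U_q\mid\mathcal G)$.

Since $N/\Lambda\lesssim1$, (1) gives, for each coordinate,

$$\sum_{q'\in E}|\mathbb EU_qU_{q'}|\lesssim s^2,\qquad |\mathbb EU_qU^0_{q'}|\lesssim s^2/N.\tag{10}$$

The variables generating $\mathcal G$ are jointly Gaussian with the $\mathbf U_q$. Their covariance matrix dominates the diagonal matrix with entries $\tau^2$ and $\delta^2s^2$. Gaussian regression, (9) and (10) yield

$$\mathbb E(\nabla_q\cdot\hat{\mathbf U}_q)^2\lesssim\frac{\omega^2s^4}{\tau^2}+\frac{ns^4}{N^2\delta^2s^2}\lesssim\delta s^2,\tag{11}$$

because $\tau\ge s\omega\delta^{-1/2}$ and $n/N\le2\delta$. We may therefore assume that $|\nabla_q\cdot\hat{\mathbf U}_q|\lesssim\delta^{1/2}s$ and $|\zeta_q'|\le L^2$ on $E$.

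On $\Omega_N$, Taylor's formula gives

$$\sum_{q\in\mathcal C}c_q(y_q-P(x_q))=\mu_{\mathcal C}+\eta_{\mathcal C}+\tilde O(\delta s),$$

where

$$\mu_{\mathcal C}=\sum c_q\big[\phi(\mathbf M_q)+\nabla_q\cdot(\hat{\mathbf U}_q-\tilde{\mathbf U}_q^0)\big],\qquad \eta_{\mathcal C}=\sum c_q\nabla_q\cdot(\mathbf U_q-\hat{\mathbf U}_q).$$

The vector $\mu$ is $\mathcal G$-measurable. Since $\mathbf B_\Lambda(t_q,\alpha_q)=\mathbf M_q-\mathbf U^0_q$,

$$\mu_{\mathcal C}=\sum c_q\,\phi(\mathbf B_\Lambda(t_q,\alpha_q))+\tilde O(\delta^{1/2}s).\tag{12}$$

Given $\mathcal G$, the vector $\eta$ is centered Gaussian. The clusters are disjoint and conditioning decreases the covariance matrix, so by (10) its covariance has operator norm $\tilde O(s^2)$. By (11) its trace is

$$v'=\sum_{\mathcal C}\int_{|\lambda|>\Lambda}\Big|\sum_{q\in\mathcal C}c_q\nabla_q|\lambda|^{-\alpha_q}e^{it_q\lambda}\Big|^2\frac{d\lambda}{|\lambda|}+\tilde O(\delta s^2J).\tag{13}$$

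A Gaussian vector $Y$ whose covariance has norm at most $\sigma^2$ satisfies

$$\mathbb P\Big(\big||Y|-(\mathbb E|Y|^2)^{1/2}\big|>(1+r)\sigma\Big)\le2e^{-r^2/2}.$$

Apply this to $\mu+\eta$ with $r=L^2$. When $\#S_T\ge g$ we have $1\lesssim\delta\sqrt J$, and so

$$V_T^{1/2}=(|\mu|^2+v')^{1/2}+\tilde O(\delta s\sqrt J).\tag{14}$$

The existence of $\mu$ and $v'$ satisfying (12)–(14) is a property of the fields and $\tilde u$. By Step 2 it holds in the original model, for all the probes under consideration, with probability tending to one.

*Step 4: conclusion.* By Proposition 1, on $S_T$ we have $\alpha_q=h(x_q)+\tilde O(\delta)$ and $\nabla_q=\pm e^{b(x_q)}\nu(Z_q)+\tilde O(\delta)$, with a constant sign. Hence $v'=v_T(h,b)+\tilde O(\delta s^2J)$. The second coordinate of $\nu$ is $1$, so Lemma 2 gives $s^2J\lesssim v_T(h,b)$. The first claim now follows from (14).

For the second claim it suffices to show that $\mu_{\mathcal C}=\tilde O(\delta^{1/2}s)$. Let $t_*$ be one of the instants of $\mathcal C$. By Lemma 1, for complex $|t-t_*|\le1/\Lambda$ and $|H-h_p(\xi)|\le1/L$,

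$$\Pi\mathbf B_\Lambda(t,H)=Z(t_p,H)+\tilde O(\delta).\tag{15}$$

By (5), the function $H\mapsto u(Z(t_p,H))$ is $O(N^{-3})$ at $h_p(\xi)$, with derivative bounded away from zero. By Rouché's theorem, for complex $|\upsilon|\le L^{-2}$ the equation $u(\Pi\mathbf B_\Lambda(t,H))=\upsilon$ has exactly one solution $H(t,\upsilon)$ in the disc, and this solution is holomorphic in $(t,\upsilon)$.

Let $\Psi(t,\upsilon)$ be the value of $y-F_p(x)$ at the point $\Pi\mathbf B_\Lambda(t,H(t,\upsilon))$. It is holomorphic, and $\Psi=\tilde O(\delta)$ by (15). For $q\in\mathcal C$ we have $u(\Pi\mathbf B_\Lambda(t_q,\alpha_q))=\tilde u_q+\tilde O(\tau)$. Cauchy's estimate then gives

$$\phi(\mathbf B_\Lambda(t_q,\alpha_q))=\Psi(t_q,\tilde u_q)+\tilde O(\delta\tau).$$

As $|t_q-t_*|\le1/(4\Lambda)$ and $|\tilde u_q|\le L^{-2}/4$, the function $\Psi$ agrees at these points, within $N^{-3}$, with its Taylor polynomial of degree $d$ in each variable. By (6) the weights annihilate that polynomial. Since $\delta\tau\le2\delta^{1/2}s$, (12) concludes. $\square$

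It remains to see that the predicted variations determine $h$ and $b$.

**Lemma 5** *Let $T\in\mathcal T(G,m)$, and let $(h,b)$ and $(h+\Delta h,b+\Delta b)$ be admissible. Let $\mathrm{osc}_G$ be the sum of the oscillations of $\Delta h$ and $\Delta b$ on $I_G=[\xi_G-L\omega_G,\xi_G+L\omega_G]$. There is $\mathcal L\in[\log\Lambda,\log\Lambda+3\log\ell]$ such that*

$$\frac12\log\frac{v_T(h+\Delta h,b+\Delta b)}{v_T(h,b)}=\Delta b(\xi_G)-\mathcal L\,\Delta h(\xi_G)+O(L^2\ell^{\bar\alpha}\,\mathrm{osc}_G).$$

*Proof of Lemma 5*

Put $(h_r,b_r)=(h+r\Delta h,b+r\Delta b)$ for $0\le r\le1$. Norms are taken in $L^2(\{|\lambda|>\Lambda\},d\lambda/|\lambda|)$. Let

$$f_q=\nu(Z_q)e^{b_r(x_q)}|\lambda|^{-h_r(x_q)}e^{it_q\lambda},\qquad \Phi_{\mathcal C}=\sum_{q\in\mathcal C}c_qf_q,$$

and put $H=h_r(\xi_G)$ and $\sigma=|\nu(z_T)|e^{b_r(\xi_G)}\Lambda^{-H}$. Let $f_q^\circ$ be $f_q$ with $Z_q$ replaced by $z_T$. Validity and the bounds on the polynomials give

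$$\|f_q-f_q^\circ\|\le CL^5\theta\sigma,\qquad \|f_q\log|\lambda|\|\le CL\sigma,\qquad \|f_q\,(|\lambda|/\Lambda)^{H/2}\|\le C\sigma .$$

The exponentials of a cluster are orthogonal on $[2\pi N/m,4\pi N/m]$, so $\|\sum c_qf_q^\circ\|\ge c\sigma\ell^{-H}$. Since $\sqrt kL^5\theta=o(\ell^{-\bar\alpha})$, also $\|\Phi_{\mathcal C}\|\ge c\sigma\ell^{-H}$.

The derivative $\partial_r\Phi_{\mathcal C}$ differs from $(\Delta b(\xi_G)-\Delta h(\xi_G)\log|\lambda|)\Phi_{\mathcal C}$ by a function of norm at most $C\sqrt kL\sigma\,\mathrm{osc}_G$. Therefore

$$\tfrac12\partial_r\log v_T(h_r,b_r)=\Delta b(\xi_G)-\mathcal L_r\Delta h(\xi_G)+O(L^2\ell^{\bar\alpha}\mathrm{osc}_G),$$

where $\mathcal L_r\ge\log\Lambda$ is the mean of $\log|\lambda|$ for the probability proportional to $\sum_{\mathcal C}|\Phi_{\mathcal C}|^2d\lambda/|\lambda|$. Jensen's inequality gives $e^{H(\mathcal L_r-\log\Lambda)}\le Ck\ell^{2H}$. This is at most $\ell^{3H}$, because $H\ge\alpha_-/2$ and $A>4/\alpha_-$. Integrate over $r$. $\square$

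*Proof of Theorem 1*

Work on the event of Proposition 2, with $\Omega_N$ and $\max|\zeta_q|\le L$. Consider a cell $(\gamma,I,Q)$ which contains an index $p$ good for $\gamma$. Let $h^*,b^*\in\mathcal P(\xi_Q)$ be the rounded Taylor polynomials of $h_p,b_p$. They form an admissible pair.

Let $G$ be retained, and consider the probe $(I,\xi_G,\omega_G,P,m)$ in which $P$ is the rounded Taylor polynomial of $F_p$. For $q\in I$ with $|Z_q-z_T|\le1/L$, (3) and (5) give

$$\tilde u_q=(x_q-\xi_G)(1+o(1))+o(\omega_G),$$

since $L^9\delta+L\tau=o(\omega_G)$. Thus $G\subset S_T$, and $|Z_q-z_T|\le C\omega_G$ on $S_T$. This probe therefore belongs to $\mathcal T(G,m)$. Every probe of $\mathcal T(G,m)$ has $|z_T-Z_p|\le3L^{-2}$, so Proposition 2 gives

$$\mathcal K(\hat h,\hat b)\le\mathcal K(h^*,b^*)\lesssim\delta .$$

Put $\Delta h=\hat h-h^*$ and $\Delta b=\hat b-b^*$. For given $G$ and $m$, consider $\log(v_T(\hat h,\hat b)/v_T(h^*,b^*))$. It is at most $\tilde O(\delta)$ at the probe attaining the inner minimum in $\mathcal K(h^*,b^*)$. It is at least $-\tilde O(\delta)$ at the probe attaining the inner minimum in $\mathcal K(\hat h,\hat b)$. By Lemma 5 and the intermediate value theorem, some $\mathcal L_m\in[\log\Lambda,\log\Lambda+3\log\ell]$ satisfies

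$$|\Delta b(\xi_G)-\mathcal L_m\Delta h(\xi_G)|\le\tilde O(\delta)+CL^2\ell^{\bar\alpha}\mathrm{osc}_G .$$

The two numbers $\mathcal L_m$ lie in $[0,2L]$ and differ by at least $\log\ell$. Hence

$$|\Delta h(\xi_G)|+|\Delta b(\xi_G)|\le\tilde O(\delta)+CL^3\ell^{\bar\alpha}\mathrm{osc}_G.\tag{16}$$

Call a retained group *bad* if $w_G\ge L^{10}\delta$ and, for $f=\Delta h$ or $f=\Delta b$, the oscillation of $f$ on $I_G$ exceeds $\theta(\delta+|f(\xi_G)|)$. Every other retained group satisfies

$$\mathrm{osc}_G\le\tilde O(\delta)+\theta\big(|\Delta h(\xi_G)|+|\Delta b(\xi_G)|\big).$$

Since $L^3\ell^{\bar\alpha}\theta=L^{-4}$, (16) then gives $|\Delta h|+|\Delta b|\lesssim\delta$ on $I_G$. By (3), for all $q$ in such a group,

$$|\hat h(x_q)-\alpha_q|+\big|\log\big(|X^3(t_q)|e^{\hat b(x_q)}/a_q\big)\big|\lesssim\delta\lesssim N^{-\alpha_q/(2\alpha_q+1)}.\tag{17}$$

We now count the bad groups. For each of them, $\int_{I_G}|f'|/(\delta+|f|)\ge\theta/4$ for one of the two polynomials $f$. On the whole interval $|x-\xi_Q|\le1/(4L)$ this integral is $O(L^2)$, because $f$ has at most $d$ monotone pieces and $|f|\le4L$.

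The groups span intervals with disjoint interiors, and bad groups have $\omega_G\le3w_G$. A given point thus lies in $O(L)$ of their intervals $I_G$ for each dyadic range of $w_G$, hence in $O(L^2)$ of them in all. So there are $O(L^4/\theta)$ bad groups. In addition, at most $2/\theta$ groups are not retained, and fewer than $g$ indices belong to no group.

There are at most $L$ values of $\gamma$ and $4L^6$ squares, and $g\le CL^2n/\ell$. The number of indices lost in this way is at most

$$CN\cdot L^{7}\cdot\frac{L^4}{\theta}\cdot\frac{L^2}{\ell}=CNL^{20}\ell^{\bar\alpha-1}=o(N),$$

by the choice of $A$. Incomplete windows also contain $o(N)$ indices. Every other $q$ which is good for $\hat\gamma_q$ satisfies (17) in its cell with $\gamma=\hat\gamma_q$.

Choose $D$ larger than the power of $L$ in (17), which does not depend on $\kappa$. By Lemma 4, the average error probability exceeds the expected proportion of irregular indices by at most $o(1)$. By Lemma 3, this proportion is arbitrarily small when $\kappa$ is small. The estimator does not depend on $\kappa$, so the first claim is proved.

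If $a$ is known, take $B^3\equiv1$, so that $Z=(B^1,B^2)$ is observed from two copies. Gradients are now taken in $\mathbb R^2$. Use $\nu=(-P',1)$, let $\mathbf e$ be the projection of $(1,0)$ on $\nu(z_T)^\perp$, and put $u(z)=\mathbf e\cdot(z-z_T)$. Then $u$ again has the form on the right of (5), and (9) holds. In Lemma 3, apply Bulinskaya's lemma to $Z(t,H)-Z(t,H_*)$. The rest of the proof is unchanged. $\square$

*Proof of Theorem 2*

We use a hypercube of alternatives, as in Assouad's method (see Tsybakov (2009)). Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. With $M=\lceil N^{1/(2H+1)}\rceil$ and $\sigma\in\{0,1\}^M$, put

$$\alpha^\sigma(t)=H+\varepsilon_N\sum_{i=0}^{M-1}\sigma_i\,\varphi(Mt-i).$$

These functions belong to $\mathcal A_N$, since $\varepsilon_NM^H\to0$. Let $\mathbb P_\sigma$ be the law of one sampled path and $\Sigma_\sigma$ its covariance. Let $f(t)=B(t,\alpha^\sigma(t))-B(t,H)$, which vanishes outside $(0,1)$, and $\mathbf f=(f(t_p))_{1\le p\le N}$.

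By Lemma 2, the eigenvalues $\mu_i$ of $\Sigma_0^{-1/2}\Sigma_\sigma\Sigma_0^{-1/2}$ are at least $cN^{-6}$. The Kullback–Leibler divergence therefore satisfies

$$2\,\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)=\sum_i(\mu_i-1-\log\mu_i)\le CL\sum_i(\sqrt{\mu_i}-1)^2\le CL\,\mathbb E\,\mathbf f^\top\Sigma_0^{-1}\mathbf f .$$

The last step is the triangle inequality in $L^2(\mathbb P)$, applied to each coordinate in the eigenbasis.

Put $\hat f(\lambda)=N^{-1}\sum_pf(t_p)e^{-it_p\lambda}$. Since $f(0)=0$,

$$f(t_p)=\frac1{2\pi}\int_{-\pi N}^{\pi N}(e^{it_p\lambda}-1)\hat f(\lambda)\,d\lambda .$$

Use $\mathbf f^\top\Sigma_0^{-1}\mathbf f=\sup_c(c\cdot\mathbf f)^2/c^\top\Sigma_0c$ and the Cauchy–Schwarz inequality, and then Parseval's identity. This gives

$$\mathbf f^\top\Sigma_0^{-1}\mathbf f\le\int_{-\pi N}^{\pi N}|\lambda|^{2H+1}|\hat f|^2d\lambda\le C\sum_{r=2^j/N,\ j\ge0}r^{-2H-1}\,\frac1N\sum_{p\in\mathbb Z}|\Delta_r^2f(t_p)|^2,$$

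where $\Delta_r^2f(t)=f(t+r)-2f(t)+f(t-r)$. For the second inequality, note that each $\lambda\ne0$ in the range has $\pi/2<r|\lambda|\le\pi$ for one such $r$.

Let $1/N\le r\le1/M$. Freezing the first argument of $B$ at $t$ changes $\Delta^2_rf(t)$ by $O(\varepsilon_NLr^H)$ in $L^2(\mathbb P)$. What remains is a second difference of $t'\mapsto B(t,\alpha^\sigma(t'))$, which is $O(\varepsilon_NM^2r^2)$. For $r>1/M$ we use $\mathbb Ef(t)^2\le C\varepsilon_N^2$. Summing over $r$,

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le CL\,\varepsilon_N^2\,(L^2N+M^{2H+1})\le CM/L .$$

Now draw $\sigma$ uniformly. With a fixed number of paths, the mutual information between $\sigma$ and the data is $o(M)$. The bits are independent, so their individual informations have sum $o(M)$. By Pinsker's inequality, for all but $o(M)$ values of $i$, every guess of $\sigma_i$ is wrong with probability at least $1/2-o(1)$.

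If $Mt_p-i\in[1/4,3/4]$, an estimate of $\alpha_p$ with error less than $\varepsilon_N/2$ determines $\sigma_i$. For each $i$ there are $(1/2+o(1))N/M$ such indices $p$. Averaging over $p$ and $\sigma$ gives the lower bound $1/4-o(1)$. $\square$
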